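# WHAT ONE GRADIENT CAN CERTIFY BEFORE DATA POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A center that is offered another center's data can request one aggregated gradient at its own fitted model and then pool, decline, or abstain. The calibration guarantees known for this protocol assume that the centers share a covariate distribution. We drop that assumption and ask *which donors force every reliable rule to abstain*. For local donor shifts in large dimension, and any given bounds on the donor's curvature, the answer is the region between two explicit curves. We give a rule that decides correctly outside this region and prove that no reliable rule can decide inside it. The two statements match at the scale of sampling noise. Without curvature bounds, one gradient can certify benefit but cannot certify harm of the same order. Larger donors are also harder to certify: a donor with exactly the recipient's distribution can be certified if and only if its sample size is $o(d^{1/4})$ times the recipient's, where $d$ is the dimension. Adding noise to the transmitted model removes this last barrier.

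## 1 INTRODUCTION

External data can make a model worse on the population it is meant to serve (Compton et al., 2023; Shen et al., 2024). Shen et al. (2026) propose checking for this with two messages. The recipient, center $\boldsymbol N$, sends its fitted model, and the donor, center $\boldsymbol M$, returns its summed gradient there. The recipient pools or declines when a quadratic score clears a bootstrap threshold, and abstains otherwise.

The decision is hardest when the donor's shift is comparable to the recipient's estimation error, since pooling can then either help or hurt. In this regime, Shen et al. calibrate their rule under a common covariate distribution. That assumption gives the recipient something the message omits: the **donor's curvature**, which determines how far a given gradient moves the pooled model. Centers with different scanners or patient populations will generally have different curvatures.

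**Forced Abstention.** When curvature is unknown, a helpful donor and a harmful donor can send statistically indistinguishable messages. No choice of score can separate them, so the recipient must abstain. The message still carries some information about curvature, because the recipient's own estimation error acts as a random probe of the donor's Hessian. We determine exactly which decisions this information supports.

**Results.** The answer depends on two numbers, which are the two terms of the existing score up to scaling. We replace their weighted sum by a comparison with two curves. The resulting rule is valid under unknown covariate shift (Theorem 1), and its abstention region cannot be reduced (Theorem 2). The converse extends to rules that use all of the recipient's raw data (Theorem 3).

Table 1: Guarantees for assessing a donor that may either help or hurt.

| Approach | Donor information | Donor curvature | Result |
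|---|---|---|---|
| Zhou et al. (2017) | Fit, covariance, noise level | Communicated | Test of a sufficient condition for benefit |
| Kovačević et al. (2026) | Population summaries | Given | Asymptotic risk formula |
| Shen et al. (2026), local theory | One gradient | Equal to the recipient's | Calibration and power of one rule |
| This paper | One gradient | Unknown | Valid rule and matching converse |

## 2 PROBLEM SETUP

Both centers follow logistic models with bounded features in $\mathbb R^d$. Their covariate distributions may differ. The recipient has parameter $\theta^*$, population log loss $R$, a fitting sample of size $n$, and a validation sample of size $\lfloor cn\rfloor$. The donor has $m=\lfloor rn\rfloor$ observations. Let $F,F_M\succ0$ be the centers' Fisher matrices at $\theta^*$, and let the donor's parameter be $\theta^*+F^{-1/2}h/\sqrt n$. The pooling effect compares the pooled and recipient-only maximum likelihood fits:

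$$\Delta_{\rm true}=R(\hat\theta_{N\cup M})-R(\hat\theta_N).$$

We describe a donor by its relative curvature and its bias,

$$A=rF^{-1/2}F_MF^{-1/2},\qquad b=Ah,$$

and write $G=I+A$. At $\hat\theta_N$, let $g_M$ be the donor's summed gradient, $\bar g_{\rm val}$ the mean validation gradient, and $\hat F$ the mean fitting Hessian. As $n\to\infty$, the triple

$$\big(\hat F^{-1/2}g_M/\sqrt n,\ \ \sqrt n\,\hat F^{-1/2}\bar g_{\rm val},\ \ n\Delta_{\rm true}\big)$$

converges in law to $(g,v,\mathsf H)$, where

$$g=AZ-b+A^{1/2}\xi,\qquad v=Z+\frac{\eta}{\sqrt c},\qquad \mathsf H=\tfrac12\|Z-G^{-1}g\|^2-\tfrac12\|Z\|^2, \tag{1}$$

and $Z,\xi,\eta$ are independent $\mathcal N(0,I_d)$ vectors (Appendix A.1). Shen et al. (2026) study the case $A=rI$. We work in experiment (1) and let $d$ grow with $c>0$ fixed. All other parameters may depend on $d$.

The recipient knows only that the donor belongs to

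$$\mathfrak D(\ell,L)=\{(A,b):\ A\succ0,\ \ \ell I\preceq A\preceq LI,\ \ b\in\mathbb R^d\}.$$

Taking $\ell=0$ and $L=\infty$ leaves the covariate shift unrestricted. A *rule* maps $(g,v)$, possibly at random, to pool, decline, or abstain. It is **sound** if, as $d\to\infty$,

$$\sup_{\mathfrak D(\ell,L)}\Big\{\Pr[\text{pool},\ \mathsf H>0]+\Pr[\text{decline},\ \mathsf H<0]\Big\}\longrightarrow0 .$$

Always abstaining is sound. Our question is how much better a rule can do:

> *Which donors can a sound rule pool, which can it decline, and on which must it abstain?*

## 3 PRE-POOLING CERTIFICATION

**Step 1: Two Statistics.** The messages are unchanged. The recipient computes the *alignment* $\hat a=g^\top v/d$ and the *energy* $\hat s=\|g\|^2/d$. Their means are

$$a=\frac{\operatorname{tr}A}{d},\qquad s=\frac{\operatorname{tr}(A^2+A)+\|b\|^2}{d}=a^2+a+\frac{\|A-aI\|_F^2+\|b\|^2}{d}. \tag{2}$$

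Alignment reveals the average curvature. Energy confounds bias with the spread of the curvature.

**Step 2: Two Curves.** Put $p=1+\ell$, $q=1+L$, and

$$\phi_u(\lambda)=\lambda^2+\lambda+\frac{u^2\lambda}{1+\lambda}.$$

The lower curve is $s_-=\phi_p$. For $L<\infty$, set $y=\max\{\ell,\sqrt q-1\}$ and define the upper curve by

$$s_+(a)=\begin{cases}\phi_q(a),&\ell\le a\le y,\\[2pt] \phi_q(y)+\Big(y+q+\dfrac{q}{1+y}\Big)(a-y),&y<a\le L.\end{cases} \tag{3}$$

For $L=\infty$, set $s_+=\infty$.

**Step 3: Three-Way Decision.** Choose $0<k\le\sqrt d$ and a finite scale $\Lambda\in[p,q]$. Let $\varepsilon=k/\sqrt d$, and let $[x]_u$ be the projection of $x$ onto $[\ell,u-1]$. The rule is

$$\begin{cases}\text{pool},&\hat s<s_-([\hat a]_\Lambda)-\varepsilon\Lambda^2,\\ \text{decline},&L<\infty\ \text{ and }\ \hat s>s_+([\hat a+\varepsilon q]_q)+\varepsilon q^2,\\ \text{abstain},&\text{otherwise.}\end{cases} \tag{4}$$

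The first two branches are disjoint because both curves increase and $s_-\le s_+$. The scale $\Lambda$ is a guess at an upper bound for $1+a$, such as a constant multiple of $1+m/n$. A wrong guess affects power but not validity.

## 4 THEORETICAL ANALYSIS

We first explain the curves, then establish validity, and then show that the gap between the curves is unavoidable. Let $\bar H=2\,\mathbb E\mathsf H/d$ be the normalized mean effect.

**Proposition 1.** *Every donor in $\mathfrak D(\ell,L)$ satisfies $\bar H\le(s-s_-(a))/p^2$. If $L<\infty$, it also satisfies $\bar H\ge(s-s_+(a))/q^2$.*

Thus donors below the lower curve help on average, and donors above the upper curve hurt on average. The proof is in Appendix A.2.

**Validity Under Covariate Shift.** The next result concerns the realized effect. It also covers donors with arbitrarily large eigenvalues, for which $\hat a$ and $\hat s$ need not concentrate.

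**Theorem 1 (validity).** *There is a constant $C$, depending only on $c$, such that in every dimension and for every donor in $\mathfrak D(\ell,L)$, rule (4) satisfies*

$$\Pr[\text{pool},\ \mathsf H\ge0]+\Pr[\text{decline},\ \mathsf H\le0]\le C\exp(-k^2/C).$$

In particular, the rule is sound whenever $k\to\infty$. The proof is in Appendix A.3.

**The Exact Abstention Region.** Call a sequence of donors *regular* if, for some constant $K\ge1$,

$$a\ge1/K,\qquad\|A\|_{\rm op}\le Ka,\qquad\|b\|^2\le Ka^2d .$$

This holds, for example, when $m\ge n$, the matrices $F_M$ and $F$ are within constant factors, and $\|h\|^2=O(d)$. Define the margins

$$t_-=\frac{\sqrt d\,(s_-(a)-s)}{a^2},\qquad t_+=\frac{\sqrt d\,(s-s_+(a))}{a^2}.$$

Rotating a donor to $(OAO^\top,Ob)$ changes neither its margins nor the law of its effect. A *randomly oriented* donor has $O$ uniform on the orthogonal group. This averaging rules out procedures that succeed only by guessing the donor's orientation in advance.

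**Theorem 2 (abstention region).** *Consider a regular sequence of donors in $\mathfrak D(\ell,L)$.*

*(i) If $t_-\to\infty$, rule (4) pools with probability tending to one, provided $1+a\le\Lambda=O(a)$, $k\to\infty$, and $k=o(t_-)$. If $t_+\to\infty$, it declines with probability tending to one, provided $k\to\infty$ and $k=o(t_+)$.*

*(ii) If $t_-$ is bounded above, every sound rule pools the randomly oriented donor with probability tending to zero. If $t_+$ is bounded above, every sound rule declines it with probability tending to zero.*

Along subsequences, these cases are exhaustive. In particular, every sound rule abstains with probability tending to one when $s_-(a)\le s\le s_+(a)$. The proof is in Appendices A.4 and A.5.

**Benefit Can Be Certified When Harm Cannot.**

**Corollary 1 (unrestricted covariate shift).** *Let $\ell=0$ and $L=\infty$, and consider a regular, randomly oriented donor. Some sound rule pools it with probability tending to one if and only if*

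$$\frac{1}{a^2\sqrt d}\Big(\frac{da}{1+a}-\|A-aI\|_F^2-\|b\|^2\Big)\longrightarrow\infty .$$

*Every sound rule declines it with probability tending to zero. If also $A\succeq aI/K$, this last statement holds without random orientation.*

For fixed donors, Shen et al. (2026) certify harm but not benefit. At the scale where both outcomes occur, unknown curvature reverses this asymmetry. A large gradient may come from a harmless donor whose extra curvature lies along its bias.

**Corollary 2 (a perfect donor can be too large).** *Let the donor have the recipient's distribution, so $A=rI$ and $b=0$, with $r\ge1$. Suppose the recipient knows $F_M\succeq\gamma F$ for some $\gamma\in[0,1]$, so $\ell=\gamma r$, and let $L\ge r$. Some sound rule pools this donor with probability tending to one if and only if*

$$\min\{r,\,1/\gamma\}=o(d^{1/4}).$$

For $\gamma=0$, the condition is $m/n=o(d^{1/4})$, although the benefit increases with $m$. To see the exponent, consider a harmful imitator that places a bias of squared norm about $d$ in one nearly flat direction. This changes $\|g\|^2$ by about $d$, while $\|g\|^2$ fluctuates on the scale $r^2\sqrt d$. Appendix A.6 proves both corollaries.

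**A Noisy Query Removes the Size Barrier.** Suppose the recipient instead transmits $\hat\theta_N+\sqrt{d/n}\,\hat F^{-1/2}\zeta$, with independent $\zeta\sim\mathcal N(0,I_d)$. The limiting reply is $\tilde g=g+\sqrt d\,A\zeta$.

**Proposition 2.** *Let $r\ge1$. Pool if*

$$\|\tilde g-r(v+\sqrt d\,\zeta)\|^2\le(r+r^2/c)(d+d^{3/4}),$$

*and abstain otherwise. This rule is sound over $\mathfrak D(0,\infty)$. It pools the donor $(rI,0)$ with probability tending to one, however fast $r$ grows.*

The size barrier therefore comes from querying at the fitted model. The proof is in Appendix A.7.

**Rules That Use Raw Recipient Data.** By weak convergence, Theorem 1 bounds the limiting error of rule (4) in logistic regression. The converse needs a further argument, since the recipient holds more than $(g,v)$.

**Theorem 3 (reduction, informal).** *There is a family of logistic problems realizing every $(A,b)$ on which any procedure based on $g_M$ and the recipient's entire data behaves asymptotically like a rule in experiment (1). The formal statement and proof are in Appendix A.8.*

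## 5 EXAMPLES

**How Wide Is the Region?** Take $m=4n$ and a donor with $F_M=F$, so $a=4$ and $s=20+16\|h\|^2/d$. Pooling helps on average exactly when $\|h\|^2/d<1.25$. Table 2 evaluates the two curves for different levels of prior knowledge.

Table 2: Values of $\|h\|^2/d$ at which each decision can be certified as $d\to\infty$.

| The recipient knows | Pool | Decline |
|---|---|---|
| $F_M=F$ | below $1.25$ | above $1.25$ |
| $F/2\preceq F_M\preceq2F$ | below $0.45$ | above $4.25$ |
| $F/4\preceq F_M\preceq4F$ | below $0.20$ | above $14.57$ (rounded) |
| Nothing | below $0.05$ | never |

**What Happens to the Summed Score?** With the full recipient Hessian and $r=m/n$, the score of Shen et al. (2026) is

$$\hat\Delta=\frac{d}{2n(1+r)^2}\big\{\hat s-2(1+r)\hat a\big\}.$$

Take $r=4$ and $F_M=F/2$, and fix $\|h\|^2/d$ in $(1.5,3.5)$. Then $a=2$ and $12<s<20$. The mean effect $\bar H=(s-12)/9$ is positive, but the score is negative and of order $d/n$. With any threshold of smaller order, the score pools this harmful donor with probability tending to one. The common-covariate assumption therefore cannot simply be dropped from its analysis.

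## 6 RELATED WORK

**Assessment Before Pooling.** The protocol, the pooling effect, and the three-way formulation are due to Shen et al. (2026), and experiment (1) extends their local limit. Zhou et al. (2017) test a sufficient condition for beneficial pooling using each site's fit and covariance matrix. Yang et al. (2025) and Kovačević et al. (2026) derive high-dimensional transfer risks as functions of the covariances and shifts. Those results take donor curvature as an input, whereas we characterize what can be decided without it. Haghifam et al. (2026) study algorithms and limits for assessing data sharing under privacy constraints. Our obstruction is present with an exact message.

**Unknown Objectives and Moment Bounds.** Kuwaranancharoen & Sundaram (2020) study the possible minimizers of the sum of a known and an unknown convex function. Their setting is deterministic, while our positive results rely on the randomness of the query's error. Proposition 1 is a partial identification statement in the sense of Manski (2003). Its two-point extremal spectra are familiar from moment bounds on the trace of an inverse (Bai & Golub, 1997).

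**Proof Techniques.** The alignment statistic is a noisy form of Hutchinson's (1990) trace estimator. Proposition 2 adapts Freivalds' (1977) idea of checking a matrix identity on a random vector. Hiding a signal in a random direction is standard in minimax testing (Ingster & Suslina, 2003). Theorem 3 follows the pattern of Le Cam's asymptotic representation theorem (van der Vaart, 1998).

## 7 CONCLUSION

Under unknown covariate shift, two explicit curves determine when one gradient supports pooling, supports declining, or forces abstention. A lower bound on donor curvature widens the set of certifiably helpful donors. An upper bound is needed to certify local harm at all.

The results assume correct specification and take $n\to\infty$ before $d\to\infty$. They do not cover $d$ proportional to $n$. The general converse averages over orientations, and its logistic instances lie near $\theta^*=0$. We have not optimized the constant in Theorem 1 or evaluated the rule on data.

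## A THEORETICAL APPENDIX

Write $P=Z-G^{-1}g=G^{-1}(Z+b-A^{1/2}\xi)$ for the pooled error, so $P\sim\mathcal N(G^{-1}b,G^{-1})$. With $B=\operatorname{tr}(AG^{-1})$,

$$d\bar H=\|G^{-1}b\|^2-B. \tag{5}$$

Regular donors satisfy $d\ge B\ge da/(1+Ka)\ge d/(2K)$. Coordinates refer to an eigenbasis of $A$, with eigenvalues $\lambda_i$. The tuples $(g_i,v_i,Z_i,P_i)$ are then independent across $i$.

### A.1 The Gaussian Limit

Fix $d$. The argument also allows $\theta^*$ to vary along a convergent sequence. The per-example gradient $\psi_\theta(x,y)=(\sigma(\theta^\top x)-y)x$, with $\sigma$ the sigmoid, is bounded and has a bounded Lipschitz derivative. Hence the mean Hessians converge to $F$ and $F_M$, uniformly on shrinking neighborhoods of $\theta^*$.

By the central limit theorem, $n^{-1/2}F^{-1/2}\sum\psi_{\theta^*}$ has independent limits $-Z$, $\sqrt c\,\eta$, and $-b+A^{1/2}\xi$ on the fitting, validation, and donor samples. Convexity then implies that both fits exist with probability tending to one and lie within $O_p(n^{-1/2})$ of $\theta^*$. Linearizing their first-order conditions gives, jointly,

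$$\sqrt nF^{1/2}(\hat\theta_N-\theta^*)\Rightarrow Z,\qquad\sqrt nF^{1/2}(\hat\theta_{N\cup M}-\theta^*)\Rightarrow P .$$

Linearizing the donor and validation gradients gives $g$ and $v$, and gives $\tilde g$ for the noisy query. A second-order expansion of $R$ at its minimum gives $\mathsf H$. Since $(\hat a,\hat s)$ has a density and $\Pr[\mathsf H=0]=0$, the decision and error probabilities of rule (4) converge.

### A.2 Proof of Proposition 1

For every $u$,

$$\mathbb E\big[g_i^2-u^2(P_i^2-Z_i^2)\big]=\phi_u(\lambda_i)+b_i^2\Big(1-\frac{u^2}{(1+\lambda_i)^2}\Big). \tag{6}$$

The left side averages over $i$ to $s-u^2\bar H$.

For $u=p$, the last term is nonnegative. Also $\phi_p''(\lambda)=2-2p^2/(1+\lambda)^3\ge0$ for $\lambda\ge\ell$. Jensen's inequality gives $s-p^2\bar H\ge\phi_p(a)$.

For $u=q$, the last term is nonpositive, so it suffices to show that $s_+$ is a concave majorant of $\phi_q$ on $[\ell,L]$. The linear piece in (3) is the chord of $\phi_q$ over $[y,L]$. The second divided difference of $\phi_q$ is

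$$\phi_q[x_1,x_2,x_3]=1-\frac{q^2}{(1+x_1)(1+x_2)(1+x_3)} .$$

Since $(1+y)^2\ge q$, we have $\phi_q[y,\lambda,L]\ge0$ for $\lambda\in[y,L]$. Thus the chord lies above $\phi_q$. If $y>\ell$, then $1+y=\sqrt q\le q^{2/3}$, so $\phi_q$ is concave on $[\ell,y]$. In that case $\phi_q[y,y,L]=0$, so the chord is tangent at $y$. Hence $s_+$ is concave. □

By construction, $s_+(a)=\int\phi_q\,d\pi$ for a probability law $\pi$ with mean $a$ and at most two atoms. It is the point mass at $a$ if $a\le y$, and is supported on $\{y,L\}$ otherwise. Its atoms are positive.

### A.3 Proof of Theorem 1

**Lemma 1 (concentration).** *Let $(X_i,Y_i)$ be at most $d$ independent Gaussian pairs with variances at most $K$ and $\sum_i\{(\mathbb EX_i)^2+(\mathbb EY_i)^2\}\le Kd$. For $0<k\le\sqrt d$, the sum $\sum_iX_iY_i$ deviates from its mean by more than $k\sqrt d/K$ with probability at most $C_K\exp(-k^2/C_K)$.*

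*Proof.* Expand around the means. The linear part is Gaussian with variance $O_K(d)$. The remaining terms are independent with bounded sub-exponential norms, so Bernstein's inequality applies (Vershynin, 2018, Theorem 2.8.1). □

Call an event *negligible* if its probability is at most $C\exp(-k^2/C)$, with $C$ depending only on $c$. In particular, $\{\chi^2_d>4d\}$ is negligible, since its probability is at most $\exp(-d/2)$.

**Incorrect Declines.** Suppose $\|G^{-1}b\|>4\sqrt d$. Then $\mathsf H\le0$ requires $\|Z\|>2\sqrt d$ or $\|P-\mathbb EP\|>2\sqrt d$, and both events are negligible.

Otherwise $\|b\|\le4q\sqrt d$. By Lemma 1, outside a negligible event,

$$|\hat a-a|\le\varepsilon q,\qquad|\hat s-s|\le\varepsilon q^2/2,\qquad|2\mathsf H/d-\bar H|\le\varepsilon/2 .$$

Since $s_+$ increases, a decline then implies $s>s_+(a)+\varepsilon q^2/2$. Proposition 1 gives $\bar H>\varepsilon/2$, and hence $\mathsf H>0$.

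**Incorrect Pools.** Let $\Phi(x)=\phi_p([x]_\Lambda)$. This function is nondecreasing, $2\Lambda$-Lipschitz, at most $2\Lambda^2$, and at most $\phi_p$ on $[\ell,\infty)$. For a constant $K_0\ge3$ chosen below, put $S=\{i:1+\lambda_i\le K_0\Lambda\}$.

Pooling requires $\|g\|^2\le2\Lambda^2d$. If $\|b_S\|>(2K_0+2)\Lambda\sqrt d$, it therefore requires $\|g_S+b_S\|>2K_0\Lambda\sqrt d$. This is negligible, because these coordinates are centered with variances at most $K_0^2\Lambda^2$. We may thus assume $\|b_S\|\le(2K_0+2)\Lambda\sqrt d$.

On $\{\text{pool},\mathsf H\ge0\}$, the quantity

$$\Xi=d\hat s-d\Phi(\hat a)-2p^2\mathsf H$$

is less than $-\varepsilon\Lambda^2d$. With $\hat a_S=d^{-1}\sum_{i\in S}g_iv_i$, the Lipschitz bound gives

$$\Xi\ge\sum_{i\in S}\big[g_i^2-p^2(P_i^2-Z_i^2)\big]-d\Phi(\hat a_S)+\sum_{i\notin S}\big[g_i^2-2\Lambda|g_iv_i|-p^2(P_i^2-Z_i^2)\big]. \tag{7}$$

For $i\notin S$, use

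$$2\Lambda|g_iv_i|\le\tfrac12g_i^2+2\Lambda^2v_i^2,\qquad p^2(P_i^2-Z_i^2)\le\frac{2p^2g_i^2}{(1+\lambda_i)^2}+p^2Z_i^2\le\tfrac14g_i^2+\Lambda^2Z_i^2 .$$

The corresponding term of (7) is therefore at least

$$U_i=\min\{g_i^2/4,\ (10+4/c)\Lambda^2\}-2\Lambda^2v_i^2-\Lambda^2Z_i^2 .$$

Here $g_i$ has standard deviation at least $(K_0-1)\Lambda$. Choose $K_0=K_0(c)$ so that the minimum equals its second argument with probability at least $1/2$, whatever the mean of $g_i$. Then $\mathbb EU_i\ge2\Lambda^2\ge\phi_p(\ell)$. The variables $U_i/\Lambda^2$ are independent with bounded sub-exponential norms.

Apply Bernstein's inequality to $\sum U_i$. On $S$, apply Lemma 1 to products of $g_i/\Lambda$, $v_i$, $pP_i/\Lambda$, and $pZ_i/\Lambda$, and use (6). With $a_S=d^{-1}\sum_{i\in S}\lambda_i$, outside a negligible event,

$$\Xi\ge\sum_{i\in S}\phi_p(\lambda_i)+|S^c|\,\phi_p(\ell)-d\Phi(a_S)-\varepsilon\Lambda^2d .$$

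By Jensen's inequality, the first two terms total at least $d\phi_p(a_S+|S^c|\ell/d)\ge d\Phi(a_S)$. Thus $\Xi\ge-\varepsilon\Lambda^2d$, which excludes an incorrect pool. □

### A.4 Lemmas for the Converse

**Lemma 2 (no decision against the mean).** *Consider a sound rule and a regular sequence in $\mathfrak D(\ell,L)$. If $\bar H\ge0$, then $\Pr[\text{pool}]\to0$. If $\bar H\le0$, then $\Pr[\text{decline}]\to0$.*

*Proof.* Write $G^{-1}b=wu$, with $w\ge0$ and $\|u\|=1$. For fixed $\rho\in\mathbb R$, the substitution

$$Z\mapsto Z+\rho u,\qquad\eta\mapsto\eta-\sqrt c\,\rho u,\qquad b\mapsto b+\rho Au$$

leaves $(g,v)$ unchanged and turns $\mathsf H$ into $\mathsf H_\rho=\mathsf H-\rho u^\top G^{-1}g$. The new donor remains in the class. The likelihood ratio of the shifted noise has second moment $\exp((1+c)\rho^2)$. Soundness and Cauchy–Schwarz therefore give

$$\Pr[\text{pool},\mathsf H_\rho>0]+\Pr[\text{decline},\mathsf H_\rho<0]\to0\quad\text{for each fixed }\rho. \tag{8}$$

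Both $P$ and $G^{-1}g$ have covariance at most $I$, so

$$2\mathsf H_\rho=w^2-B+2\rho w+O_p(\sqrt d+w)+\rho\,O_p(1),$$

where the two $O_p$ variables do not depend on $\rho$. Recall that $B\asymp d$.

If $\bar H\ge0$, then $w\ge\sqrt B$ and the deterministic part is at least $2\rho w$. Hence $\limsup_d\Pr[\mathsf H_\rho\le0]\to0$ as $\rho\to\infty$.

If $\bar H\le0$, then $0\le w\le\sqrt B$. By convexity in $w$, the deterministic part is at most $\max\{-B,2\rho\sqrt B\}$, which equals $2\rho\sqrt B$ for large $d$. Hence $\limsup_d\Pr[\mathsf H_\rho\ge0]\to0$ as $\rho\to-\infty$.

In each case, (8) completes the proof. □

The lemma applies to every sequence of rotations of a donor, so it also holds under random orientation.

**Lemma 3 (indistinguishability).** *Let two regular sequences satisfy $a'-a=O(a/\sqrt d)$ and $s'-s=O(a^2/\sqrt d)$. Under random orientation, their laws of $(g,v)$ are mutually contiguous: events with vanishing probability under one have vanishing probability under the other.*

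*Proof.* For both donors, put $W_i=(g_i/a,v_i)^\top$ and $\Gamma=\sum_iW_iW_i^\top$. Under random orientation, $(g,v)$ given $\Gamma$ is uniform on an orbit of the orthogonal group, for either donor. It therefore suffices to compare the laws of $\Gamma$, which do not depend on orientation. Their means differ by $O(\sqrt d)$.

We prove a local limit theorem for $Y=(\Gamma-\mathbb E\Gamma)/\sqrt d$, viewed as a vector in $\mathbb R^3$. The argument is the same for both donors. The covariances of the $W_i$ are uniformly bounded, with determinants at least $\lambda_i^2/(ca^2)$. At least $d/(2K)$ eigenvalues are at least $a/2$. Thus a fixed fraction of these covariances are uniformly positive definite.

For a symmetric $2\times2$ matrix $\Theta$, diagonalizing each block gives

$$\operatorname{tr}(\Theta Y)=\sum_{j=1}^{2d}\{\gamma_j(N_j^2-1)+\beta_jN_j\},$$

with independent standard normals $N_j$. For fixed $\Theta$, regularity gives $\max_j|\gamma_j|=O(d^{-1/2})$ and $\sum_j\beta_j^2=O(1)$. The characteristic function is

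$$\prod_j(1-2\mathrm i\gamma_j)^{-1/2}\exp\Big\{-\mathrm i\gamma_j-\frac{\beta_j^2}{2-4\mathrm i\gamma_j}\Big\}=\exp\Big\{-\tfrac12\operatorname{Var}\operatorname{tr}(\Theta Y)+o(1)\Big\}.$$

In each uniformly positive definite block, the two values $\gamma_j^2$ sum to at least a constant times $\|\Theta\|_F^2/d$. Hence the covariance of $Y$ is bounded above and away from zero. Moreover, for some $\kappa>0$ and all large $d$, the modulus of the characteristic function is at most

$$\prod_j(1+4\gamma_j^2)^{-1/4}\le(1+\kappa\|\Theta\|_F^2/d)^{-\kappa d}\le(1+\kappa^2\|\Theta\|_F^2/2)^{-2}.$$

The last function is integrable on $\mathbb R^3$.

From any subsequence, extract one along which both covariances and the scaled mean difference converge. Center both Gram matrices at the first donor's mean. Fourier inversion and Scheffé's lemma show that their scaled laws converge in total variation to two nondegenerate Gaussians. These limits are mutually absolutely continuous, which proves contiguity. □

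### A.5 Proof of Theorem 2

**Part (i).** By regularity and Lemma 1,

$$\hat a=a+O_p(a/\sqrt d),\qquad\hat s=s+O_p(a^2/\sqrt d).$$

When $1+a\le\Lambda=O(a)$, the pooling threshold is $s_-(a)+O_p(ka^2/\sqrt d)$. This proves the first claim.

If $t_+\to\infty$, then eventually $q^2a/(1+a)\le s_+(a)<s=O(a^2)$, so $q=O(a)$. On $[a,L]$, the slope of $s_+$ is at most $3q+q^2/(1+a)^2=O(a)$. The declining threshold is therefore at most $s_+(a)+O_p(ka^2/\sqrt d)$. This proves the second claim.

**Part (ii).** We construct a regular imitator $(A',b')$ in the class, with $a'=a+O(a/d)$ and $s'=s+O(a^2/\sqrt d)$. For pooling it will have $\bar H'\ge0$, and for declining $\bar H'\le0$. Lemma 2 then excludes the decision for the imitator, and Lemma 3 transfers the conclusion to the original donor.

Take $A'$ diagonal and $b'=(\beta,0,\dots,0)^\top$. Define

$$s_0=\operatorname{tr}(A'^2+A')/d,\qquad\beta_0^2=(1+\lambda_1')^2\operatorname{tr}\big(A'(I+A')^{-1}\big).$$

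Then $s'=s_0+\beta^2/d$. By (5), $\bar H'$ has the sign of $\beta^2-\beta_0^2$.

*A harmful imitator.* Suppose $t_-$ is bounded above. Let $\lambda_1'=\max\{\ell,1/d\}$, and set every other eigenvalue to $a$. Since $p\le1+a=O(a)$,

$$s_0+\beta_0^2/d=s_-(a)+O(a^2/d).$$

Choose $\beta^2=\max\{\beta_0^2,d(s-s_0)\}$. Then $\bar H'\ge0$ and

$$s'=\max\{s_-(a),s\}+O(a^2/d)=s+O(a^2/\sqrt d).$$

*A helpful imitator.* Suppose $t_+$ is bounded above. Choose a constant $K_1\ge1$ with $\phi_{1+K_1a}(a)\ge s$, which regularity permits. If $L>K_1a$, replace $L$ by $K_1a$. The rule remains sound on this smaller class, and its upper curve satisfies $s_+(a)\ge s$. Only the imitator needs to belong to the smaller class. We may therefore assume $q=O(a)$.

Let $\pi$ be the extremal law from Appendix A.2. Suppose first that $\int(\lambda^2+\lambda)\,d\pi\le s$. Set $\lambda_1'=L$, and let the other eigenvalues realize $\pi$ with rounded multiplicities. Then

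$$s_0\le s+O(a^2/d),\qquad s_0+\beta_0^2/d=s_+(a)+O(a^2/d).$$

Choose $\beta^2=\min\{\beta_0^2,\,d\max(s-s_0,0)\}$. Then $\bar H'\le0$ and

$$s'=\min\{s_+(a),s\}+O(a^2/d)=s+O(a^2/\sqrt d).$$

Suppose instead that $\int(\lambda^2+\lambda)\,d\pi>s$. Contract $\pi$ linearly toward its mean until equality holds. This is possible because $s\ge a^2+a$. Realize the contracted law with rounded multiplicities and take $\beta=0$. Then $\bar H'<0$ and $s'=s+O(a^2/d)$.

In every case, $a'=a+O(a/d)$, $\|A'\|_{\rm op}=O(a)$, and $\beta^2=O(a^2d)$, so the imitator is regular. □

### A.6 Proofs of the Corollaries

The criterion in Corollary 1 is Theorem 2 with $p=1$, rewritten using (2). The statement about declining follows from $t_+=-\infty$.

To remove the random orientation when $A\succeq aI/K$, choose a unit vector $u$ with $b=\|b\|u$. Set $A'=A+Ja\,uu^\top$ and $b'=b$. By the Sherman–Morrison formula,

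$$\|(I+A')^{-1}b\|^2=\frac{\|G^{-1}b\|^2}{(1+Ja\,u^\top G^{-1}u)^2}\le\frac{K^3d}{(1+J/(2K))^2}.$$

Also $B'\ge B\ge d/(2K)$. A large constant $J$ thus gives a regular donor with $\bar H'\le0$, to which Lemma 2 applies.

Under the two donors, $(g/a,v)$ is Gaussian with the same mean. The covariances have spectra in a fixed compact subset of $(0,\infty)$. The range of their difference lies in the span of $(u,0)$, $(Au,0)$, and $(0,u)$. After a common affine transformation, the laws therefore differ only in at most three coordinate variances, each bounded above and away from zero. They are contiguous, which proves the claim.

The donor in Corollary 2 is invariant under rotation and has

$$t_-=\frac{\sqrt d\,(1+\gamma r)^2}{r(1+r)}\asymp\frac{\sqrt d}{\min\{r,1/\gamma\}^2}.$$

Theorem 2 gives the result. □

### A.7 Proof of Proposition 2

Put $\tau^2=r+r^2/c$ and $\delta_i=\lambda_i-r$. The residual is

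$$E=(A-rI)(Z+\sqrt d\,\zeta)-b+A^{1/2}\xi-r\eta/\sqrt c .$$

For the donor $(rI,0)$, we have $\|E\|^2\sim\tau^2\chi_d^2$, so the rule pools with probability tending to one.

For a general donor, the covariance eigenvalues of $E$ are

$$\tau^2+(1+d)\delta_i^2+\delta_i\ \ge\ \tau_0^2:=\tau^2-1/(4d).$$

Thus $E$ has the law of $Y+\tau_0N$, where $Y$ is Gaussian with mean $-b$ and $N$ is an independent standard Gaussian.

Suppose all $|\delta_i|<r/2$ and $\|G^{-1}b\|^2\le d/6$. Then $B\ge d/3$, so $\bar H\le-1/6$. Lemma 1 gives $\Pr[\mathsf H>0]\to0$ uniformly.

Otherwise, either some $|\delta_i|\ge r/2$, or $\|b\|^2\ge r^2d/24$. In both cases, for $d\ge2$, some unit vector $u$ has $\mathbb E(u^\top Y)^2\ge r^2d/24$. Every Gaussian variable $X$ with $\mathbb EX^2>0$ satisfies $\Pr[X^2\le t\,\mathbb EX^2]\le C\sqrt t$. Hence $\|Y\|^2\ge3\tau^2d^{3/4}$ with probability $1-O(d^{-1/8})$.

Given such a $Y$, the variable $\|E\|^2/\tau_0^2$ stochastically dominates a noncentral $\chi_d^2$ with noncentrality $3d^{3/4}$. The latter equals $d+3d^{3/4}+O_p(\sqrt d)$. The pooling probability therefore tends to zero uniformly. □

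### A.8 Formal Statement and Proof of Theorem 3

Fix $d,r,c$. Let the recipient's covariates $X$ be uniform on $[-2\sqrt3,2\sqrt3]^d$, so its Fisher matrix at zero is $I$. Realize $(A,b)$ by donor covariates distributed as $(A/r)^{1/2}X$ and donor parameter $\theta^*+A^{-1}b/\sqrt n$. Let $D_n$ denote the recipient's entire data.

**Theorem 3 (formal statement).** *There are priors for $\theta^*$, concentrating at zero, with the following property. Take any sequence of three-way procedures based on $(D_n,g_M,m)$. Every subsequence has a further subsequence and a single rule $\mathcal R$ in experiment (1) such that, under these priors and for every $A\succ0$ and $b$,*

$$(\text{decision},\ \operatorname{sign}\Delta_{\rm true})\Rightarrow(\mathcal R(g,v),\ \operatorname{sign}\mathsf H).$$

Suppose that, for each donor in the class, the procedures have limiting error at most $\beta_d$ uniformly over $\theta^*$ near zero, where $\beta_d\to0$. Their limit rules are then sound. Hence Theorem 2(ii) and the impossibility statements in the corollaries apply to their limiting decision probabilities under these priors.

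*Proof.* **Recipient Posterior.** Give $\vartheta=\sqrt n\,\theta^*$ the prior $\mathcal N(0,T^2I)$. Let $S_1$ and $S_2$ equal $-n^{-1/2}\sum\psi_0$ on the fitting and validation samples. For fixed $T$, the log likelihood ratio against zero is

$$\vartheta^\top(S_1+S_2)-\tfrac12(1+c)\|\vartheta\|^2+o_p(1),$$

uniformly on compact sets. The expected posterior mass outside a compact set equals its prior mass, and the $S_j$ are tight. The posterior is therefore within $o_p(1)$ in total variation of $\mathcal N((S_1+S_2)/\kappa,I/\kappa)$, where $\kappa=1+c+T^{-2}$.

Put $Z_n=\sqrt n(\hat\theta_N-\theta^*)$ and $v_n=\sqrt n\,\bar g_{\rm val}$. Linearization gives

$$Z_n=S_1-\vartheta+o_p(1),\qquad v_n=S_1-S_2/c+o_p(1),\qquad S_j=O_p(1+T).$$

Now let $T=T_n\to\infty$ sufficiently slowly, with $T_n=o(\sqrt n)$. The law of $Z_n$ given $D_n$ is then within $o_p(1)$ in total variation of $\mathcal N(cv_n/(1+c),I/(1+c))$. This is the law of $Z$ given $v=v_n$. The choice of $T_n$ does not involve the donor.

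**Donor Message.** Condition on $(D_n,\theta^*)$, along a sequence with $\theta^*\to0$ and $Z_n\to z$. The central limit theorem gives $g_n:=g_M/\sqrt n\Rightarrow\mathcal N(Az-b,A)$. We strengthen this to total variation.

As $\theta\to0$, the map $x\mapsto\psi_\theta(x,0)$ tends to $x/2$ in $C^1$ on bounded sets, and the label zero has probability tending to $1/2$. Each summand's law is therefore eventually a mixture that gives a fixed positive weight to the uniform law on a fixed centered cube. Condition on which summands come from this component. Normalized sums of i.i.d. centered variables with a density and finite variance converge to a Gaussian in total variation (Prokhorov, 1952), and this applies to each coordinate of the cube.

Thus $g_n$ is within $o(1)$ in total variation of a fixed nondegenerate Gaussian plus an independent remainder. The remainder converges weakly, as one sees by dividing characteristic functions. Convolution with the Gaussian turns this into convergence in total variation.

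**Simulation.** Together, the two steps show that the law of $(Z_n,g_n)$ given $D_n$ is within $o_p(1)$ in total variation of the law of $(Z,g)$ given $v=v_n$. The latter is a Gaussian location family, uniformly continuous in $v$ in total variation.

Since $v_n\Rightarrow v$, we can couple $D_n$ to an exact copy of $v$ so that $v_n-v\to0$ in probability. This coupling does not involve the donor. Define $\mathcal R_n(g,v)$ by drawing $D_n$ given $v$ from the coupling and applying the original procedure to $(D_n,\sqrt n\,g,m)$.

By Appendix A.1, $n\Delta_{\rm true}$ differs by $o_p(1)$ from the expression for $\mathsf H$ evaluated at $(Z_n,g_n)$. Since $\Pr[\mathsf H=0]=0$, the two joint laws of decision and sign differ by $o(1)$ for every donor.

Finally, the three decision probabilities of $\mathcal R_n$ have a weak-* convergent subsequence in $L^\infty(\mathbb R^{2d})$. Their limits define a randomized rule $\mathcal R$. Because $(g,v)$ has a Lebesgue density for every donor, the same subsequence works for all donors. □
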